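# Free Gaps at Every $(\epsilon,\delta)$: The Exact Privacy of Noisy Top-K with Gumbel Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding et al. showed that Noisy Top-K, Sparse Vector and the Exponential Mechanism can publish noisy gaps without increasing their pure privacy cost. We show that, with Gumbel noise, the gaps are free along the whole $(\epsilon,\delta)$ curve. For Noisy Top-K with Gap we compute this curve exactly. It equals the optimal curve for $k$ *non-adaptive* exponential mechanisms, and hiding the gaps and the order of the winners does not improve it. The result holds for counting queries, and for arbitrary real-valued queries once a small uniform dither is added. At $\delta=0$ it gives the known pure bound. For $\delta>0$ it lowers the noise scale from order $k$ to order $\sqrt k$ with the optimal constant. It also improves on the composition bounds used for top-$k$ selection without gaps.

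**Keywords:** Differential Privacy · Noisy Max · Exponential Mechanism · Sparse Vector

## 1 Introduction

Deployments of differential privacy work with a fixed privacy budget, so any slack in the analysis of a mechanism is paid for in accuracy. Selection mechanisms are among the most common components. Noisy Top-K, for example, perturbs $n$ query answers and names the $k$ largest.

Ding et al. [1] proved that this mechanism can also publish the differences between its $k+1$ largest noisy answers. With Laplace or exponential noise of scale $b$, the pure privacy cost is $k\epsilon_0$ with or without these gaps. Here $\epsilon_0=1/b$ for counting queries and $\epsilon_0=2/b$ for general queries of sensitivity 1.

For large $k$, however, selection is usually accounted for under $(\epsilon,\delta)$-differential privacy, where the identities cost only order $\sqrt k\,\epsilon_0$ [4]. The theorem of [1] does not say whether the gaps are free at that price. Later work [8] releases noisy scores at a cost of the same order, but with larger constants. Even for the identities alone, the sharpest analysis we know passes through adaptive composition [5].

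We determine both costs exactly and find that they are equal. Our contributions are the following.

- **An exact free gap theorem.** With Gumbel noise (dithered, for real-valued queries), Noisy Top-K with Gap is $(\epsilon,\delta_k(\epsilon))$-differentially private for every $\epsilon\ge0$, where $\delta_k$ is a maximum of at most $k$ explicit binomial expressions. No smaller $\delta$ is valid for all $n$, even if only the unordered set of winners is released (Theorem 2).
- **A better bound for selection itself.** The function $\delta_k$ is the optimal non-adaptive composition bound of [5], which is in general strictly below the optimal adaptive bound. The mechanism therefore publishes more than gap-free selection and has a stronger guarantee than any composition theorem for adaptive exponential mechanisms can give.
- **A simple calibration rule.** With or without dither, the mechanism satisfies Gaussian differential privacy with $\mu=\epsilon_0\sqrt{k+1}/2$ (Theorem 3). The exponential noise favored in [1] admits no such bound (Proposition 1).
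- **The other two mechanisms.** Gaps are also free at every $(\epsilon,\delta)$ for Sparse Vector with Gumbel noise (Theorem 1), and for the unmodified Exponential Mechanism with Gap of [1] (Theorem 4).

Sections 2 and 3 cover related work and notation, and Section 4 states the main tool. Sections 5–7 treat the three mechanisms, and Section 8 gives numerical comparisons. The main tool is proved in Section 9, and Section 10 concludes.

## 2 Related Works

Free gaps were found for Sparse Vector by Wang et al. [3], and for Noisy Top-K and the Exponential Mechanism by Ding et al. [1,2]. These results concern the pure privacy cost.

Durfee and Rogers [4] observed that Top-K with Gumbel noise is a sequence of $k$ exponential mechanisms, each run on the candidates not yet chosen. This sequence is adaptive. Dong, Durfee and Rogers [5] found the optimal composition bounds for exponential mechanisms and proved that adaptivity strictly increases them in general. Cesar and Rogers [6] gave a concentrated privacy bound. None of these analyses covers gaps.

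For Laplace noise, Qiao, Su and Zhang [7] obtained a bound of order $\sqrt{k\log(n/\delta)}\,\epsilon_0$ for the unordered set. Cohen and Lyu [8] showed that the top $k$ of any collection of $\epsilon_0$-private candidates can be released with their scores under $(O(\epsilon_0\sqrt{k\log(1/\delta)}),\,2^{-\Omega(k)}+\delta)$-differential privacy. Their setting is more general than ours, but each winner is charged as roughly two $2\epsilon_0$-private computations.

Our proof borrows two classical ideas. Shifting one sample until a monotone test changes its answer is how Hodges and Lehmann [12] construct estimators. The appearance of Gamma laws when a random region is determined by a fixed number of Poisson points is the subject of Møller and Zuyev [13] and Zuyev [14]. We prove the version we need directly.

## 3 Background and Notation

We write $D\sim D'$ for adjacent databases, $q,q'\in\mathbb R^n$ for their query answers, and $\mathbf 1_A$ for the indicator vector of $A\subseteq[n]$. Throughout, $n\ge k+1$.

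Following [5], a list of queries has *range* $\Delta$ if
$$\max_i(q_i'-q_i)-\min_i(q_i'-q_i)\le\Delta\quad\text{for all }D\sim D'.$$
Queries of sensitivity 1 have range 2, or range 1 if they are monotonic. For *counting queries* we use add/remove adjacency, so $q'-q=\pm\mathbf 1_A$ for some $A$ and $\Delta=1$. For noise of scale $b$ we put $\epsilon_0=\Delta/b$.

| Noise | Definition ($X$ standard exponential) | Variance |
|---|---|---|
| $\mathrm{Exp}(b)$ | $bX$ | $b^2$ |
| $\mathrm{Lap}(b)$ | $bX$ with a random sign | $2b^2$ |
| $\mathrm{Gum}(b)$ | $-b\ln X$ | $\pi^2b^2/6$ |
| $\mathrm{DGum}(b,\Delta)$ | $\mathrm{Gum}(b)$ plus independent $\mathrm{Unif}[0,\Delta)$ | $\pi^2b^2/6+\Delta^2/12$ |

A continuous noise variable $\eta$ has *tail scale* $b$ if $P(\eta>y)\sim Ce^{-y/b}$ as $y\to\infty$, for some $C>0$. All four distributions above have tail scale $b$.

### 3.1 Formal Privacy

A mechanism $M$ is *$(\epsilon,\delta)$-differentially private* (DP) if, for all $D\sim D'$ and events $E$,
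$$P(M(D')\in E)\le e^\epsilon P(M(D)\in E)+\delta .$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The mechanism is *$\mu$-GDP* [9] if, for all $D\sim D'$ and $E$,
$$P(M(D')\in E)\le\Phi\big(\Phi^{-1}(P(M(D)\in E))+\mu\big).$$
By [9], the values $\mu^2$ add under adaptive composition, and $\mu$-GDP implies $(\epsilon,\delta)$-DP with
$$\delta=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2).\tag{1}$$

We study the algorithm of [1], with the noise distribution left as a parameter.

> **Algorithm 1: Noisy Top-K with Gap**
> 1. Set $y_i=q_i+\eta_i$ for $i\in[n]$, with i.i.d. noise $\eta_i$.
> 2. Let $j_1,\dots,j_{k+1}$ index the $k+1$ largest $y_i$, in decreasing order.
> 3. Return $(j_i,\;y_{j_i}-y_{j_{i+1}})$ for $i=1,\dots,k$.

Its output does not change when the same constant is added to every $q_i$. We write $P_q$ for its output distribution with $\mathrm{Gum}(b)$ noise.

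## 4 Block Shifts

We reduce the analysis of Algorithm 1 to the case where one block of queries rises by a common amount and the others stay fixed. For $1\le a\le k$, define
$$\Psi_a(x)=P\big(\mathrm{Bin}(k,p)\ge a\big),\qquad p=\frac{e^x}{1+e^x}.$$
Let $G_a$ and $G'_{k+1-a}$ be independent unit-rate Gamma variables with the indicated shapes. By the standard relation between binomial and Beta distributions, $\Psi_a$ is the distribution function of $\ln(G_a/G'_{k+1-a})$. Its density is
$$\psi_a(x)=\frac{k!}{(a-1)!\,(k-a)!}\cdot\frac{e^{ax}}{(1+e^x)^{k+1}}.$$

**Lemma 1.** *Let $q\in\mathbb R^n$, $A\subseteq[n]$, $t>0$ and $q'=q+bt\mathbf 1_A$. For every $\gamma>0$ and every event $E$,*
$$P_{q'}(E)-\gamma P_q(E)\le\max_{1\le a\le k}\ \sup_{x\in\mathbb R}\ \big[\Psi_a(x+t)-\gamma\Psi_a(x)\big].$$

The proof is in Section 9.

**Example 1.** Let $n=k+1$ and $|A|=a$. The output determines all differences between the $y_i$, so it determines
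$$\ln\sum_{i\in A}e^{(q_i-y_i)/b}-\ln\sum_{i\notin A}e^{(q_i-y_i)/b}.$$
This statistic is at most $x$ with probability $\Psi_a(x)$ under $q$, and with probability $\Psi_a(x+t)$ under $q'$. Lemma 1 thus says that the worst case already occurs with $k+1$ queries.

The privacy curve in our main theorem is
$$\delta_k(\epsilon)=\max_{1\le a\le k}\ \sup_x\ \big[\Psi_a(x+\epsilon_0)-e^\epsilon\Psi_a(x)\big],\qquad\epsilon\ge0.\tag{2}$$

**Lemma 2.**

1. *If $\epsilon\ge k\epsilon_0$, then $\delta_k(\epsilon)=0$. Otherwise*
$$\delta_k(\epsilon)=\max_{\epsilon/\epsilon_0<a\le k}\Big[P\big(\mathrm{Bin}(k,e^{\epsilon_0-t_a}p_a)\ge a\big)-e^\epsilon P\big(\mathrm{Bin}(k,p_a)\ge a\big)\Big],$$
*where $t_a=\frac{a\epsilon_0-\epsilon}{k+1}$ and $p_a=\frac{e^{t_a}-1}{e^{\epsilon_0}-1}$.*
2. *Each function $\ln\frac{\Psi_a}{1-\Psi_a}$ is $k$-Lipschitz.*
3. *Each function $\Phi^{-1}\circ\Psi_a$ is $\frac12\sqrt{k+1}$-Lipschitz.*

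*Proof.* (1) The ratio
$$\frac{\psi_a(x+\epsilon_0)}{\psi_a(x)}=\frac{e^{a\epsilon_0}}{(1+(e^{\epsilon_0}-1)p)^{k+1}}$$
decreases from $e^{a\epsilon_0}$ to a limit below 1. The bracket in (2) tends to 0 as $x\to-\infty$. Its supremum is therefore 0 when $a\epsilon_0\le\epsilon$. Otherwise the supremum is positive and is attained where the ratio equals $e^\epsilon$, that is, at $p=p_a$.

(2) Let $N\sim\mathrm{Bin}(k,p)$. Differentiating in $x$ gives
$$\psi_a=\mathrm{Cov}(N,\mathbf 1[N\ge a])=\Psi_a(1-\Psi_a)\big(\mathbb E[N\mid N\ge a]-\mathbb E[N\mid N<a]\big).$$
The last factor is at most $k$.

(3) This is a one-dimensional instance of Caffarelli's contraction theorem [15]; we give a direct proof. Put $\ell=\frac12\sqrt{k+1}$, so that $(\ln\psi_a)''=-(k+1)p(1-p)\ge-\ell^2$. Fix $x$, and let $v=-(\ln\psi_a)'(x)/\ell$ and $z=\Phi^{-1}(\Psi_a(x))$. Taylor's theorem gives
$$\psi_a(x+h)\ge\psi_a(x)\,\varphi(v+\ell h)/\varphi(v).$$
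Integrating over $h<0$ and over $h>0$ yields
$$\frac{\psi_a(x)}{\ell}\le\min\Big\{\Phi(z)\frac{\varphi(v)}{\Phi(v)},\ \Phi(-z)\frac{\varphi(-v)}{\Phi(-v)}\Big\}.$$
Since $\varphi/\Phi$ is decreasing, the first term is at most $\varphi(z)$ if $v\ge z$, and the second is at most $\varphi(z)$ if $v\le z$. Hence $(\Phi^{-1}\circ\Psi_a)'(x)=\psi_a(x)/\varphi(z)\le\ell$. ∎

Lipschitz bounds of this kind pass from block shifts to arbitrary shifts.

**Lemma 3.** *Let $F$ be a distribution function with a positive log-concave density $f$ on $\mathbb R$. Suppose each $F^{-1}\circ\Psi_a$ is $\ell$-Lipschitz. If the entries of $q'-q$ lie in an interval of length $\Delta$, then for every event $E$,*
$$P_{q'}(E)\le F\big(F^{-1}(P_q(E))+\ell\epsilon_0\big).$$

*Proof.* First let $q'=q+bt\mathbf 1_A$. Lemma 1 and the Lipschitz assumption give
$$P_{q'}(E)-\gamma P_q(E)\le\sup_z\,[F(z+\ell t)-\gamma F(z)].$$
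If $P_q(E)=F(z_0)$ with $z_0$ finite, choose $\gamma=f(z_0+\ell t)/f(z_0)$. By log-concavity, $f(z+\ell t)/f(z)$ is nonincreasing, so the supremum is attained at $z_0$. Thus $P_{q'}(E)\le F(z_0+\ell t)$. If $P_q(E)=0$, then Lemma 1 with $\gamma=e^{kt}$ gives $P_{q'}(E)=0$, by the calculation in Lemma 2(1). The case $P_q(E)=1$ is trivial.

In general, subtract the smallest entry of $q'-q$ from all its entries. Decomposing the result into level sets writes it as $\sum_m bt_m\mathbf 1_{A_m}$, with $t_m>0$ and $\sum_m t_m\le\epsilon_0$. Apply the block bound to each term in turn. ∎

## 5 Improving Sparse Vector

Sparse Vector draws one noisy threshold $\widetilde T$. It answers a query $q$ with $\top$ if $q(D)+\eta\ge\widetilde T$ for fresh noise $\eta$, and with $\bot$ otherwise. It halts after $k$ answers $\top$. The gap version attaches $q(D)+\eta-\widetilde T$ to each $\top$.

Gumbel noise was studied for the gap-free algorithm by Durfee [11]. We show that a Gumbel gap can be recovered from gap-free answers, by a simulation similar in spirit to the threshold sweep of [8].

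**Theorem 1.** *Fix $k$, the distribution of $\widetilde T$, and a class of queries closed under subtracting constants. Suppose that gap-free Sparse Vector, with some query noise of tail scale $b$, is $(\epsilon,\delta)$-DP for adaptive streams of every finite length from this class. Then so is Sparse Vector with Gap with $\mathrm{Gum}(b)$ query noise.*

*Proof.* Let $C$ be the tail constant of the gap-free algorithm's noise. To answer $q$, submit $q-b\ln(CN)$ to that algorithm up to $N$ times, stopping at the first $\top$. If there is none, answer $\bot$. If it comes at attempt $I$, answer $\top$ with gap $-b\ln((I-U)/N)$, where $U$ is uniform on $(0,1)$. Each simulated $\top$ uses exactly one real $\top$, so this simulation is $(\epsilon,\delta)$-DP.

Condition on $\widetilde T$ and the history, and put $w=e^{(q(D)-\widetilde T)/b}$. The success probability $\pi_N$ of one attempt satisfies $N\pi_N\to w$. The probability of $\bot$ therefore tends to $e^{-w}$. The density of $(I-U)/N$ at $x\in(0,1)$ is $N\pi_N(1-\pi_N)^{\lfloor Nx\rfloor}$, which tends to $we^{-wx}$.

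The limit is the law of $X/w$, with $X$ standard exponential and values above 1 reported as $\bot$. Since
$$-b\ln(X/w)=q(D)-b\ln X-\widetilde T,$$
this is the response of Sparse Vector with Gap with Gumbel noise.

By Scheffé's lemma, each response converges in total variation. By dominated convergence and induction on the number of queries, so does the transcript. The privacy inequality passes to the limit. ∎

In particular, with Gumbel query noise the versions with and without gaps have the same worst-case privacy curve.

## 6 Improving Report Noisy Max

### 6.1 The Exact Privacy Curve

**Theorem 2 (Main theorem).** *Let $k\ge1$, $\epsilon\ge0$ and $\epsilon_0=\Delta/b$.*

1. *For every $n$, Algorithm 1 is $(\epsilon,\delta_k(\epsilon))$-DP for counting queries with $\mathrm{Gum}(b)$ noise, and for arbitrary queries of range $\Delta$ with $\mathrm{DGum}(b,\Delta)$ noise.*
2. *Take any noise of tail scale $b$, and release only the unordered set $\{j_1,\dots,j_k\}$. If $\delta<\delta_k(\epsilon)$, then for some $n$ and $A$ the $(\epsilon,\delta)$ inequality fails for $q=0$ and $q'=\Delta\mathbf 1_A$.*

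*Proof.* (1) For counting queries, $q'-q$ is $\mathbf 1_A$ or $-\mathbf 1_A$. The latter differs from $\mathbf 1_{[n]\setminus A}$ by a constant vector. In both cases Lemma 1 applies with $t=\epsilon_0$ and $\gamma=e^\epsilon$.

For general queries, we may add a constant to $q'$ so that $d=q'-q\in[0,\Delta]^n$. Let $U'$ be uniform on $[0,\Delta)^n$, and set
$$A=\{i:U_i'+d_i\ge\Delta\},\qquad U=U'+d-\Delta\mathbf 1_A .$$
Then $U$ is $U'+d$ reduced modulo $\Delta$, so it is also uniform on $[0,\Delta)^n$. Moreover,
$$q'+U'=(q+U)+\Delta\mathbf 1_A .$$
For each value of $U'$, Lemma 1 gives $P_{q'+U'}(E)-e^\epsilon P_{q+U}(E)\le\delta_k(\epsilon)$. Averaging over $U'$ proves the claim.

(2) Choose $a$ and $x$ for which the bracket in (2) exceeds $\delta$, and put $c=k+1-a$. Take $\lfloor e^xN\rfloor$ queries in $A$ and $N$ queries outside it. Let $\alpha$ be the $a$-th largest noise in $A$, and $\beta$ the $c$-th largest outside it.

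Let $E$ be the event that at least $a$ winners lie in $A$. Because $a+c=k+1$, this event is $\{\beta<\alpha\}$ on input $q$ and $\{\beta<\alpha+\Delta\}$ on input $q'$.

Write $\bar F(y)=P(\eta>y)$. The variables $\bar F(\eta_i)$ are i.i.d. uniform. By the usual limit for uniform order statistics,
$$\big(e^xN\bar F(\alpha),\ N\bar F(\beta)\big)\longrightarrow(G_a,G'_c)$$
in distribution as $N\to\infty$. Both $\alpha$ and $\beta$ tend to infinity in probability, so the tail assumption gives
$$\frac{\beta-\alpha}{b}=\ln\frac{\bar F(\alpha)}{\bar F(\beta)}+o_P(1)\longrightarrow\ln\frac{G_a}{G'_c}-x .$$
The two probabilities of $E$ thus tend to $\Psi_a(x)$ and $\Psi_a(x+\epsilon_0)$. The inequality fails for large $N$. ∎

**Comparison with the pure bound.** Since $\delta_k(k\epsilon_0)=0$, Theorem 2 gives the guarantee of [1, Theorem 3] at the same noise scale. Part 2 also applies to Laplace and exponential noise. At every $\epsilon$, the worst-case guarantee of our mechanism *with* gaps is therefore at least as good as that of the Laplace and exponential versions *without* gaps.

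**Comparison with composition.** By [5, Lemma 3.1 and Theorem 3], the optimal $\delta$ for $k$ non-adaptive exponential mechanisms with parameter $\epsilon_0$ is attained by $k$ identical coins whose log-odds shift by $\epsilon_0$. The optimal events for such coins are binomial tails, so this optimum is exactly (2). Thus neither the removal of earlier winners nor the release of the gaps adds any cost.

**Theorem 3.** *For arbitrary queries of range $\Delta$, Algorithm 1 with $\mathrm{Gum}(b)$ or $\mathrm{DGum}(b,\Delta)$ noise is both $(k\epsilon_0,0)$-DP and $\frac12\epsilon_0\sqrt{k+1}$-GDP.*

*Proof.* For Gumbel noise, apply Lemma 3 twice. With the logistic $F$ and $\ell=k$, the odds of any event grow by a factor of at most $e^{k\epsilon_0}$, and hence so does its probability. With $F=\Phi$ and $\ell=\frac12\sqrt{k+1}$, we obtain GDP.

For dithered noise, condition on the dither and use Jensen's inequality. The map $p\mapsto F(F^{-1}(p)+h)$ is concave for $h\ge0$, because its derivative at $p=F(z)$ is $f(z+h)/f(z)$. ∎

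### 6.2 Noisy Top-K with Exponential Noise

The most accurate gaps in [1] use exponential noise. For that noise, a small positive $\delta$ is of almost no help.

**Proposition 1.** *If Noisy Top-K with $\mathrm{Exp}(b)$ noise, with or without gaps, is $(\epsilon,\delta)$-DP for all queries of range $\Delta$, then*
$$\delta\ge\frac{1-e^{\epsilon-k\epsilon_0}}{k+1}.$$
*In particular, $\delta\le1/(2k+2)$ requires $b\ge k\Delta/(\epsilon+\ln2)$.*

*Proof.* Take $k+1$ queries with answer 0. The last one is left out with probability $1/(k+1)$. After its answer rises by $\Delta$, it is left out with probability $\mathbb E\,e^{-k(\Delta+\eta_{k+1})/b}=e^{-k\epsilon_0}/(k+1)$. ∎

### 6.3 Utilizing Gap Information

Gaps become estimates of the answers once there is a public reference point, as in the hybrid algorithms of [1]. We use $r$ reference points. Assume that appending a constant query preserves the range $\Delta$. This holds for counting, monotonic and general sensitivity-1 queries with the values of $\Delta$ in Section 3.

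**Corollary 1.** *In either setting of Theorem 2(1), let $\bar\eta$ be the mean of $r\ge1$ further independent noise samples. Releasing the output of Algorithm 1 together with the estimates $y_{j_i}-\bar\eta$, $i\le k$, is $(\epsilon,\delta_{k+r}(\epsilon))$-DP and $\frac12\epsilon_0\sqrt{k+r+1}$-GDP.*

*Proof.* Append $r$ constant queries of value $K$ and select $k+r$ winners. On any fixed pair of databases, the constants take the first $r$ places with probability tending to 1 as $K\to\infty$. On that event, $y_{j_i}-\bar\eta$ equals $K$ minus the average distance from the $r$ noisy constants to $y_{j_i}$, which is a function of the gaps. Apply Theorems 2 and 3 and let $K\to\infty$. ∎

Consider counting queries under $\mu$-GDP, with $r=\lceil\sqrt k\rceil$ and $k\to\infty$. For each fixed $j$, the estimate $y_j-\bar\eta$ is unbiased with variance
$$\Big(\frac{\pi^2}{24}+o(1)\Big)\frac{k}{\mu^2}\approx0.41\,\frac{k}{\mu^2}.$$
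The usual alternative splits $\mu^2$ evenly between selection and measurement. Its selection noise is asymptotically $\sqrt2$ times larger. Its measurement variance is $(0.5+o(1))k/\mu^2$, even with Lebeda's correlated Gaussian mechanism [10], which also uses a shared offset.

As in [1], this variance comparison describes the released estimates when the true top $k$ are well separated from the rest. Otherwise, selection biases the estimates upward. The privacy statements hold on all inputs.

## 7 Improving Exponential Mechanism

The Exponential Mechanism with Gap of [1], with budget $\epsilon_0$ and a utility $u$ of sensitivity $\Delta_u$, is Algorithm 1 with $k=1$, $\mathrm{Gum}(1)$ noise and scores $\epsilon_0u/(2\Delta_u)$. No dither is needed in this case.

**Theorem 4.** *For $0\le\epsilon\le\epsilon_0$, the Exponential Mechanism with Gap is $(\epsilon,\delta_1(\epsilon))$-DP, where*
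$$\delta_1(\epsilon)=\frac{(e^{\epsilon_0/2}-e^{\epsilon/2})^2}{e^{\epsilon_0}-1}.$$
*This is optimal even for the gap-free Exponential Mechanism with two outcomes.*

*Proof.* The scores have range $\epsilon_0$. Lemma 3 with $F=\Psi_1$ and $\ell=1$ shows that an event of probability $\Psi_1(x)$ has probability at most $\Psi_1(x+\epsilon_0)$ on an adjacent database. This gives (2) for $k=1$, and Lemma 2(1) evaluates it.

For optimality, take two outcomes whose scores differ by $x$. Raise the first utility by $\Delta_u$ and lower the second by $\Delta_u$. The probability of the first outcome moves from $\Psi_1(x)$ to $\Psi_1(x+\epsilon_0)$. ∎

The theorem depends only on the output distribution, so it also covers the black-box sampling method of [1].

## 8 Numerical Comparison

Take counting queries with $k=100$, $\epsilon=1$ and $\delta=10^{-6}$. At $\mu=1/4.25$, formula (1) gives $\delta\approx8.8\times10^{-7}$. By Theorem 3, the scale $b=21.4$ suffices.

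| Noisy Top-K with Gap | Guarantee | Scale | Noise variance |
|---|---|---|---|
| Laplace noise [1] | $(1,0)$ | 100 | 20,000 |
| Exponential noise [1] | $(1,0)$ | 100 | 10,000 |
| Gumbel noise | $(1,10^{-6})$ | 21.4 | about 753 |

By Proposition 1, exponential noise still needs $b>99.9$ when $\delta=10^{-6}$ is allowed. At equal privacy, the variance therefore falls by a factor of about 13.

The strict gain over adaptive composition is visible already for $k=2$ and $\epsilon=0$. As $\epsilon_0\to0$,
$$\delta_2(0)\sim\epsilon_0\max_p2p^2(1-p)=\tfrac8{27}\epsilon_0 .$$
An adaptive analyst can toss a fair coin, followed by a coin of bias $3/4$ after heads or $1/4$ after tails. Each coin is a two-outcome exponential mechanism. Shifting all log-odds by $\epsilon_0$ raises the probability that the second toss is heads by $(\frac18+\frac3{16})\epsilon_0+o(\epsilon_0)$, and $\frac5{16}>\frac8{27}$.

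## 9 The Critical Shift and Proof of Lemma 1

We fix the noise and slide the block $A$ upward until the optimal test changes its answer. Exactly $k+1$ queries determine where this happens. The others only change the rates of two Gamma variables, which translates the distribution of the critical shift without changing its shape.

Let $B=[n]\setminus A$. The right side of Lemma 1 is at least $\max(0,1-\gamma)$, as one sees by letting $x\to\pm\infty$. If $A$ or $B$ is empty, then $P_q=P_{q'}$ and the lemma follows. Assume both are nonempty.

**Step 1: the likelihood ratio.** Put $\Lambda=e^t$, $w_i=e^{q_i/b}$ and $w(I)=\sum_{i\in I}w_i$. On input $q$, the variables $T_i=e^{-y_i/b}$ are independent exponentials with rates $w_i$. For $s>0$, let $T^s$ be obtained from $T$ by dividing the entries in $A$ by $s$. Input $q'$ corresponds to $T^\Lambda$.

Let $T_*$ be the $(k+1)$-th smallest entry of $T$, and define
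$$x_i=\min(T_i/T_*,1),\qquad S=\{i:x_i<1\}.$$
Outside a null set, $S$ is the set of winners, and the output and the vector $x$ determine each other.

For a fixed $k$-set $S$, the minimum of the entries outside $S$ is exponential with rate $w(S^c)$. The density of $(S,(x_i)_{i\in S})$ is therefore
$$\int_0^\infty w(S^c)e^{-w(S^c)\tau}\prod_{i\in S}\tau w_ie^{-\tau w_ix_i}\,d\tau=\frac{k!\;w(S^c)\prod_{i\in S}w_i}{\big(\sum_{i=1}^nw_ix_i\big)^{k+1}}.$$
Passing to $q'$ multiplies the weights in $A$ by $\Lambda$. Hence the likelihood ratio is
$$L(T)=\frac{\Lambda^{|S\cap A|}\,R_S}{(1+(\Lambda-1)u)^{k+1}},\tag{3}$$
where
$$R_S=1+(\Lambda-1)\frac{w(A\setminus S)}{w(S^c)}\in[1,\Lambda],\qquad u=\frac{\sum_{i\in A}w_ix_i}{\sum_{i=1}^nw_ix_i}\in(0,1).$$
The event $E=\{L>\gamma\}$ maximizes $P_{q'}(E)-\gamma P_q(E)$, so it suffices to treat this event.

We use (3), with the same weights, to define $L$ on every vector in $(0,\infty]^n$ that has at least $k+1$ finite entries and no tie between ranks $k$ and $k+1$. If the finite entries of $T$ are distinct, then $L(T^s)$ is defined for all but finitely many $s$. Statements about $L(T^s)$ below refer to these $s$.

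**Step 2: $L(T^s)$ is nondecreasing in $s$.** The order statistic $(T^s)_*$ is nonincreasing in $s$. The product $s(T^s)_*$ is nondecreasing, because it is the same order statistic of $(T_A,sT_B)$. So $x_i$ is nonincreasing in $s$ for $i\in A$ and nondecreasing for $i\in B$. It follows that $u$, and with it the denominator of (3), is nonincreasing.

It also follows that $S\cap A$ can only grow and $S\cap B$ can only shrink. Since $|S|=k$, any change of $S$ raises $|S\cap A|$ by at least one. This multiplies $\Lambda^{|S\cap A|}$ by at least $\Lambda$, while $R_S\in[1,\Lambda]$ can fall by a factor of at most $\Lambda$. So the numerator of (3) is nondecreasing.

Define the *critical factor*
$$Z=Z(T)=\inf\{s>0:L(T^s)>\gamma\}\in[0,\infty].$$
It has two properties.

- *Locality.* By monotonicity, a number $z\in(0,\infty)$ equals $Z$ exactly when $L(T^s)\le\gamma$ for $s$ just below $z$ and $L(T^s)>\gamma$ for $s$ just above $z$.
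- *Equivariance.* Multiplying the entries in $A$ by $\rho$ and those in $B$ by $\sigma$ multiplies $Z$ by $\rho/\sigma$. This holds because $L$ is unchanged by a common rescaling.

**Step 3: almost surely, if $0<Z<\infty$, ranks $k+1$ and $k+2$ of $T^Z$ are not tied.** There is nothing to prove if $n=k+1$. Almost surely the $T_i$ are distinct, and so are the ratios $T_i/T_j$ with $i\in A$ and $j\in B$. Each $T^s$ then has at most one tied pair, and that pair has one index in each block.

Suppose such a pair $i\in A$, $j\in B$ occupies ranks $k+1$ and $k+2$ at $s=Z$. Then $S$ is constant near $Z$ and contains neither index. So $L(T^s)$ is continuous at $Z$, which forces $L(T^Z)=\gamma$. By (3), $u$ then equals a number $u_S\in(0,1)$ determined by $S$. That is,
$$(1-u_S)\Big(w(A\setminus S)+\sum_{l\in S\cap A}w_l\frac{T_l}{T_i}\Big)=u_S\Big(w(B\setminus S)+\sum_{l\in S\cap B}w_l\frac{T_l}{T_j}\Big).$$
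For fixed $(S,i,j)$ and given $T_i,T_j$, this is an affine equation in $(T_l)_{l\in S}$ with nonzero coefficients. It holds with probability zero. A union over the finitely many triples $(S,i,j)$ proves the claim.

**Step 4: $k+1$ queries determine $Z$.** For $J\subseteq[n]$ with $|J|=k+1$, let $T[J]$ be $T$ with the entries outside $J$ replaced by $\infty$. Put $Z_J=Z(T[J])$, which depends only on $(T_j)_{j\in J}$. Define the event
$$\Omega_J=\Big\{0<Z_J<\infty\ \text{ and }\ T_i^{Z_J}>\max_{j\in J}T_j^{Z_J}\text{ for all }i\notin J\Big\}.$$

Suppose that, for some $z\in(0,\infty)$, every entry of $T^z$ in $J$ is strictly smaller than every entry outside $J$. The same is then true for $s$ near $z$, where consequently $L(T^s)=L(T[J]^s)$. By locality, $Z=z$ if and only if $Z_J=z$.

Apply this with $z=Z_J$ and with $z=Z$. We find that $Z=Z_J$ on $\Omega_J$, and that $\Omega_J$ is exactly the event that $0<Z<\infty$ and the entries of $T^Z$ in $J$ are strictly below all others. By Step 3, the events $\Omega_J$ partition $\{0<Z<\infty\}$ up to a null set.

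If $J$ lies inside one block, then $L(T[J]^s)$ does not depend on $s$. In that case $Z_J\in\{0,\infty\}$ and $\Omega_J$ is empty.

**Step 5: the distribution of $Z$.** Fix $J$ with $a=|J\cap A|\in\{1,\dots,k\}$, and put $c=k+1-a$. Introduce the two block sums and the normalized entries
$$\rho=\sum_{j\in J\cap A}T_j,\qquad\sigma=\sum_{j\in J\cap B}T_j,\qquad\theta=\big(T_{J\cap A}/\rho,\ T_{J\cap B}/\sigma\big).$$
Lebesgue measure on $(0,\infty)^J$ becomes $\rho^{a-1}\sigma^{c-1}\,d\rho\,d\sigma\,d\theta$, where $\theta$ ranges over a product of two simplices.

By equivariance, $Z_J=z(\theta)\rho/\sigma$ for some function $z$. Only values of $\theta$ with $0<z(\theta)<\infty$ contribute to $\Omega_J$. For these, $T_j^{Z_J}$ equals $\sigma\theta_j/z(\theta)$ on $J\cap A$ and $\sigma\theta_j$ on $J\cap B$. The largest of these entries is therefore $\sigma m(\theta)$ for some function $m$.

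The conditions on the remaining queries now read
$$T_i>\rho\,z(\theta)m(\theta)\quad(i\in A\setminus J),\qquad T_i>\sigma\,m(\theta)\quad(i\in B\setminus J).$$
These $T_i$ are exponentials independent of each other and of $(\theta,\rho,\sigma)$. After integrating them out, the density of $(\theta,\rho,\sigma)$ on $\Omega_J$ is a constant times
$$\rho^{a-1}e^{-\alpha(\theta)\rho}\cdot\sigma^{c-1}e^{-\beta(\theta)\sigma},\qquad\rho,\sigma>0,$$
where
$$\alpha(\theta)=\sum_{j\in J\cap A}w_j\theta_j+z(\theta)m(\theta)\,w(A\setminus J),\qquad\beta(\theta)=\sum_{j\in J\cap B}w_j\theta_j+m(\theta)\,w(B\setminus J).$$
Given $\Omega_J$ and $\theta$, the variables $\alpha\rho$ and $\beta\sigma$ are thus independent unit-rate Gamma variables of shapes $a$ and $c$. With $\xi=\ln\frac{\alpha(\theta)}{z(\theta)\beta(\theta)}$, we obtain
$$P(\ln Z<v\mid\Omega_J,\theta)=\Psi_a(\xi+v)\qquad\text{for all }v\in\mathbb R.\tag{4}$$

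**Step 6: conclusion.** By (4), $Z$ has no atoms in $(0,\infty)$. Step 2 then gives $P_q(E)=P(Z<1)$ and $P_{q'}(E)=P(Z<\Lambda)$.

Split these probabilities over the events $\{Z=0\}$, $\{Z=\infty\}$ and $\Omega_J$, conditioning on $\theta$ within each $\Omega_J$. This expresses $P_{q'}(E)-\gamma P_q(E)$ as an average of the quantities
$$1-\gamma,\qquad0,\qquad\Psi_a(\xi+t)-\gamma\Psi_a(\xi)\quad(1\le a\le k).$$
Each is at most the right side of Lemma 1. ∎

## 10 Conclusions and Future Work

With Gumbel noise, gap information is free at every point of the worst-case $(\epsilon,\delta)$ curve. For Noisy Top-K, that curve is exactly the one of $k$ non-adaptive exponential mechanisms.

The equality concerns guarantees that hold for all query lists. On a particular input, the gaps may reveal more than the identities do, and we do not claim exact equality when several runs are composed. Theorem 3 provides a bound for that case. As in [1], we assume exact real arithmetic.

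Two questions remain open. The first is whether the dither can be removed from Theorem 2 for real-valued queries when $k\ge2$. The second is whether gaps are exactly free at $\delta>0$ for Laplace noise.

## References

1. Z. Ding, Y. Wang, Y. Xiao, G. Wang, D. Zhang, D. Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592.
2. Z. Ding, Y. Wang, D. Zhang, D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773.
3. Y. Wang, Z. Ding, G. Wang, D. Kifer, D. Zhang. Proving differential privacy with shadow execution. PLDI, 2019.
4. D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. arXiv:1905.04273.
5. J. Dong, D. Durfee, R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830.
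6. M. Cesar, R. Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. ALT, 2021.
7. G. Qiao, W. Su, L. Zhang. Oneshot differentially private top-$k$ selection. ICML, 2021.
8. E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044.
9. J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
10. C. J. Lebeda. Better Gaussian mechanism using correlated noise. arXiv:2408.06853.
11. D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.
12. J. L. Hodges, E. L. Lehmann. Estimates of location based on rank tests. Ann. Math. Statist., 1963.
13. J. Møller, S. Zuyev. Gamma-type results and other related properties of Poisson processes. Adv. Appl. Probab., 1996.
14. S. Zuyev. Stopping sets: Gamma-type results and hitting properties. Adv. Appl. Probab., 1999.
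15. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
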